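# QUADRATIC CONVERGENCE FOR SOLVABLE ANALYTIC MONOTONE SEMIDEFINITE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Newton methods for nonlinear semidefinite complementarity problems are known to converge quadratically under regularity conditions at a solution. This paper shows that no such condition is needed if the problem is solvable and its function is monotone and real analytic. The first part finds a weighted normal form at a solution and proves that the equations describing it are regular. The second part gives an algorithm that, after a finite initial phase, converges quadratically to a solution. Each of its final Newton steps uses a number of operations and derivative values that is polynomial in the dimension. The order of the derivatives and the length of the initial phase depend on the problem, and arithmetic is exact.

## 1. Introduction.

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices. Identify $\mathbb R^m\times\mathcal S^n$ isometrically with $\mathbb R^N$, write $X(x)$ for the matrix part of $x$, and put $\mathcal K=\{x:X(x)\succeq0\}$. The semidefinite complementarity problem (SDCP) with $m$ free variables asks for

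$$x\in\mathcal K\quad\text{such that}\quad\langle F(x),y-x\rangle\ge0\quad\forall y\in\mathcal K.\tag{1}$$

For $m=0$ this reads $X\succeq0$, $F(X)\succeq0$, $\langle X,F(X)\rangle=0$. The solutions are the zeros of the projective residual $R(x)=x-[x-F(x)]_+$, where $[\cdot]_+$ is the projection onto $\mathcal K$.

Sun and Sun (2002) proved that this projection is strongly semismooth, with the aim of obtaining fast Newton methods for (1). The theorem of Qi and Sun (1993) also requires regularity at the solution, and much later work has gone into weakening that requirement. Chen and Tseng (2003) assumed strict complementarity and nondegeneracy. Sun, Sun, and Qi (2004) replaced these by nonsingularity of generalized Jacobians. Feng, Ding, and Li (2024) and Bao et al. (2026) use weaker second-order conditions and constraint qualifications. Levenberg–Marquardt methods use a Lipschitzian error bound (Yamashita and Fukushima 2001). For linear semidefinite programs, the failure of strict complementarity has been attacked by reparametrizing the central path (Basu and Mohammad-Nezhad 2023, Mohammad-Nezhad, Sampourmahani, and Terlaky 2026).

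Even a quadratic monotone function can be very far from regular, as the following variant of a familiar example shows.

EXAMPLE 1.1. Minimize $z_0$ subject to $\operatorname{diag}(z_0-z_1^2,\dots,z_{n-1}-z_n^2)\succeq0$. The Karush–Kuhn–Tucker (KKT) system is a solvable monotone problem (1), and every solution has $z=0$. Take $z_i=\tau^{2^{n-i}}$ and the diagonal multiplier with $X_{11}=1$, $X_{i+1,i+1}=2z_iX_{ii}$. This point is at distance at least $\tau$ from the solution set, while $\|R\|=2^n\tau^{2^n-1}$.

Singular equations can be regularized by deflation (Lecerf 2002, Leykin, Verschelde, and Zhao 2006, Hauenstein and Wampler 2013). The cost bounds for deflation grow with the multiplicity or with the number of rounds, and Example 1.1 shows that the multiplicity can be exponential.

We make one assumption throughout.

ASSUMPTION A. *$F$ is real analytic on an open set containing $\mathcal K$, $F$ is monotone on $\mathcal K$, and (1) has a solution.*

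We show that some solution of (1) is then part of a regular zero of an explicit system with $O(N^3)$ unknowns, whatever the multiplicity (Theorem 3.5). We also give an algorithm that needs no information about the solution and ends in an infinite run of Newton steps on such a system (Theorem 4.3). The run converges Q-quadratically, so its $x$-components converge R-quadratically. The result covers singular monotone equations and all analytic convex semidefinite programs that have a KKT point. The system involves higher derivatives of $F$, and we do not bound the work that precedes the final run.

The main idea is to treat the coordinate system as an unknown. Monotonicity forces the singularity to take a weighted normal form in *linear* coordinates, and the equations that define those coordinates turn out to be regular.

Several ingredients have precedents. Schulz (1991) found linear adapted coordinates for convex functions of finite type. Sturm (2000) and Sremac, Woerdeman, and Wolkowicz (2021) related facial reduction to eigenvalue decay. Graña Drummond and Peterzil (2002) applied o-minimality to central paths. Lemma 3.4 is modeled on the principle that symmetries preserve a canonical filtration (Kempf 1978).

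Section 2 derives the normal form, §3 constructs the regular system, and §4 presents the algorithm. We use the following notation.

- $e_i$ is the $i$th unit vector, and $\mu^a=\operatorname{diag}(\mu^{a_1},\mu^{a_2},\dots)$ for a vector $a$.
- $C$ is a positive constant that may depend on the problem and may change from line to line.
- Limits and bounds involving $\mu$ refer to $\mu\downarrow0$.
- Functions *converge smoothly* if all their derivatives, including those of order zero, converge uniformly on compact sets.

## 2. A normal form for monotone problems.

### 2.1. The smoothing path.

We use three standard facts.

First, $x\in\mathcal K$ solves (1) if and only if $\langle F(y),y-x\rangle\ge0$ for all $y\in\mathcal K$ (Minty's lemma). Second, for a monotone function $H$ on a convex set,

$$\tau\mapsto\langle H(u+\tau v),v\rangle\quad\text{is nondecreasing.}\tag{2}$$

Third, sets defined by first-order formulas from polynomials and from the restriction of $F$ to a compact semialgebraic set are globally subanalytic (subanalytic, for short). A subanalytic family of nonempty sets has a subanalytic selection. If $g$ is subanalytic on $(0,\varepsilon)$, then $t^rg(t^q)$ extends analytically to $t=0$ for some integers $r\ge0$, $q\ge1$. In particular, $g$ converges if it is bounded. See van den Dries (1986) and van den Dries and Miller (1996).

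On $\operatorname{int}\mathcal K$ define

$$\Phi(x)=\tfrac12\|x\|^2-\log\det X(x),\qquad F_\mu=\mu^{-1}F+\nabla\Phi.$$

The function $F_\mu$ is strongly monotone with modulus one. For $y\in\mathcal K$,

$$\langle\nabla\Phi(x),y-x\rangle\le n+\langle x,y-x\rangle\le n+\tfrac14\|y\|^2.\tag{3}$$

LEMMA 2.1. *The sublevel sets of $\|F_\mu\|$ are compact, and $F_\mu$ has a unique zero $x_\mu$. The path $x_\mu$ is subanalytic and converges to a solution $x^*$ of (1). For some constant $\vartheta$,*

$$\langle F(x_\mu),x_\mu-x^*\rangle\le\vartheta\mu,\qquad\langle F_\mu(x_{\mu/2}),x_{\mu/2}-x_\mu\rangle\le\vartheta,\qquad\Phi(x_{\mu/2})-\Phi(x_\mu)\le2\vartheta.\tag{4}$$

PROOF. The sublevel sets are bounded by strong monotonicity. Hence $X(x)^{-1}$ is bounded on them, and they are compact. Since $F_\mu'$ is nonsingular, a minimizer of $\|F_\mu\|^2$ is a zero. It is unique by strong monotonicity.

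Let $\hat x$ solve (1). By Minty's lemma and (3),

$$0\le\mu^{-1}\langle F(x_\mu),x_\mu-\hat x\rangle\le n+\langle x_\mu,\hat x-x_\mu\rangle.$$

So the path is bounded, hence subanalytic and convergent. By (3), $\langle F(x_\mu),y-x_\mu\rangle\ge-\mu(n+\|y\|^2/4)$ for $y\in\mathcal K$. Thus $x^*$ is a solution, and the first inequality holds with $\vartheta=n+\sup_\mu\|x_\mu\|^2/4$.

Put $v=x_{\mu/2}-x_\mu$. The monotonicity of $F$ and (3) give

$$\tfrac12\langle\nabla\Phi(x_{\mu/2}),v\rangle\le\langle\nabla\Phi(x_\mu),v\rangle\le\vartheta.$$

The other two inequalities follow, because $F_\mu(x_{\mu/2})=\frac12\nabla\Phi(x_{\mu/2})$ and $\Phi$ is convex. □

For $x\in\operatorname{int}\mathcal K$ put

$$\omega_{\mu,x}(v)=\langle F_\mu(x+v)-F_\mu(x-v),v\rangle$$

if $x\pm v\in\operatorname{int}\mathcal K$, and $\omega_{\mu,x}(v)=\infty$ otherwise. Let $\lambda_p$ be the eigenvalues of $X(x)^{-1/2}X(v)X(x)^{-1/2}$. Where $\omega_{\mu,x}$ is finite,

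$$\omega_{\mu,x}(v)\ge2\|v\|^2+\sum_p\frac{2\lambda_p^2}{1-\lambda_p^2}.\tag{5}$$

Hence $\omega_{\mu,x}$ is continuous as a map into $[0,\infty]$ and has compact sublevel sets. By (2),

$$\omega_{\mu,x}(\tau v)\ge\tau\,\omega_{\mu,x}(v)\qquad\text{for }\tau\ge1.\tag{6}$$

### 2.2. Rescaling along the path.

The function $\omega_{\mu,x}$ does not see skew-symmetric linear terms. The next lemma shows that it controls everything else.

LEMMA 2.2. *Let $H$ be monotone on $\{\|u\|_1\le1\}$, with $H(0)=0$ and $\langle H(e_i)-H(-e_i),e_i\rangle\le1$ for all $i$. Let $S$ be the skew-symmetric matrix with $S_{ji}=H_j(e_i)$ for $i<j$. Then $\|H(u)-Su\|_\infty\le36$ whenever $\|u\|_1\le\frac12$.*

PROOF. We have $0\le\langle H(\pm e_i),\pm e_i\rangle\le1$. For $i<j$ and signs $s,t$, monotonicity at the points $se_i$ and $te_j$ gives

$$tH_j(se_i)+sH_i(te_j)\le2.$$

These four numbers sum to zero, so each has absolute value at most $6$. It follows that the monotone function $G(u)=H(u)-Su$ satisfies $\|G(\pm e_i)\|_\infty\le12$. For $\|u\|_1\le\frac12$,

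$$\langle G(u),\pm e_i-u\rangle\le\langle G(\pm e_i),\pm e_i-u\rangle\le18.$$

Therefore $\|G(u)\|_\infty\le18+\frac12\|G(u)\|_\infty$. □

The set $\mathcal B_\mu=\{v:\omega_{\mu,x_\mu}(v)\le1\}$ is a compact neighborhood of $0$ inside the unit ball. Choose, subanalytically in $\mu$, a matrix $A_\mu$ that maximizes $|\det|$ among matrices with columns in $\mathcal B_\mu$. By Cramer's rule,

$$\mathcal B_\mu\subset A_\mu[-1,1]^N.\tag{7}$$

Write $X_\mu=X(x_\mu)$ and define

$$\hat H_\mu(u)=A_\mu^TF_\mu(x_\mu+A_\mu u),\qquad\hat Y_\mu(u)=X_\mu^{-1/2}X(x_\mu+A_\mu u)X_\mu^{-1/2}.$$

LEMMA 2.3. (i) *$\hat Y_\mu$ converges to an affine function $\hat Y_0$. There are skew-symmetric matrices $S_\mu$ such that $\hat H_\mu(u)-S_\mu u$ converges smoothly on $\hat{\mathcal D}=\{\hat Y_0\succ0\}$ to an analytic function $\hat H_0$.*

(ii) *$\hat H_0$ is strictly monotone.*

(iii) *$A_\mu^{-1}(x_{\mu/2}-x_\mu)$, $A_{\mu/2}^{-1}A_\mu$, and $X_{\mu/2}^{1/2}X_\mu^{-1/2}$ are bounded.*

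PROOF. (i) Since $\hat Y_\mu(0)=I$ and $\hat Y_\mu(\pm e_i)\succ0$, the coefficients of $\hat Y_\mu$ are bounded and so converge. If $u\in\hat{\mathcal D}$, then $x_\mu+A_\mu u$ lies in $\mathcal K$ for small $\mu$, and so does its limit.

Take $S_\mu$ from Lemma 2.2 and substitute $\mu=t^q$ for a suitable $q$. For some $r$, the function $t^r(\hat H_\mu(u)-S_\mu u)$ is then analytic in $(t,u)$ near $\{0\}\times\hat{\mathcal D}$. By Lemma 2.2, the coefficients of the negative powers of $t$ in $\hat H_\mu(u)-S_\mu u$ vanish near $u=0$. They are analytic, so they vanish on the convex set $\hat{\mathcal D}$. This proves (i).

(ii) The function $\hat H_0$ is the sum of a monotone function and $-\nabla\log\det\hat Y_0$. Suppose that $\langle\hat H_0(u+v)-\hat H_0(u),v\rangle=0$ with $v\ne0$. The strict convexity of $-\log\det$ gives $\hat Y_0(u+v)=\hat Y_0(u)$, so $\hat{\mathcal D}+\mathbb Rv=\hat{\mathcal D}$. Put $h=\langle\hat H_0,v\rangle$. By (2) and analyticity, $h$ equals a constant $\kappa$ on the line $u+\mathbb Rv$.

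Let $z$ be small, let $\sigma\in\mathbb R$, and put $y=u+z+\sigma v$ and $y'=u-z$. Adding the monotonicity inequalities for the pairs $(y,u+sv)$ and $(y',u+sv)$ gives

$$\langle\hat H_0(y)-\hat H_0(y'),z\rangle+\sigma\big(h(y)-\kappa\big)-s\big(h(y)+h(y')-2\kappa\big)\ge0\qquad\forall s\in\mathbb R.$$

Hence $h(y)=2\kappa-h(y')$, which does not depend on $\sigma$. So the derivative of $h$ along $v$ vanishes near $u$, and therefore on $\hat{\mathcal D}$. Consequently $\omega_{\mu,x_\mu}(sA_\mu v)\to0$ for every $s$. This contradicts (7).

(iii) On a small sphere about $0$, $\langle\hat H_\mu(u),u\rangle$ converges uniformly to a positive function. By (2), $\langle\hat H_\mu(u),u\rangle\ge\|u\|/C$ at all points of the domain outside this sphere. So (4) shows that $\hat u_\mu=A_\mu^{-1}(x_{\mu/2}-x_\mu)$ is bounded.

Then $\hat Y_\mu(\hat u_\mu)=X_\mu^{-1/2}X_{\mu/2}X_\mu^{-1/2}$ is bounded, which gives the third claim. By (4), its determinant is bounded away from zero. Thus $\hat u_\mu$ converges to a point of $\hat{\mathcal D}$.

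Since $2F_\mu-F_{\mu/2}=\nabla\Phi$ is monotone, (i) gives

$$\omega_{\mu/2,\,x_{\mu/2}}(A_\mu u)\le2\langle\hat H_\mu(\hat u_\mu+u)-\hat H_\mu(\hat u_\mu-u),u\rangle\le1$$

for all $u$ in a fixed ball about $0$. Now (7), applied at $\mu/2$, bounds $A_{\mu/2}^{-1}A_\mu$. □

### 2.3. Fixed coordinates.

Part (iii) lets us replace the moving bases by fixed ones.

LEMMA 2.4. *Let $L_\mu$ be a subanalytic family of nonsingular matrices such that $L_{\mu/2}L_\mu^{-1}$ is bounded. Then there are an orthogonal matrix $E$ and a rational vector $a$ such that $L_\mu E\mu^a$ has a nonsingular limit.*

PROOF. For each $v\ne0$ there is a rational number $a(v)$ such that $\mu^{a(v)}\|L_\mu v\|$ has a finite positive limit. The sets $\{v:\|L_\mu v\|=O(\mu^{-s})\}$ form a chain of subspaces. Choose an orthogonal $E$ whose leading columns span each of them, and put $a_i=a(Ee_i)$. Then $L_\mu E\mu^a$ converges to some $L_0$.

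The hypothesis gives $\|L_02^au\|\le C\|L_0u\|$, so $\ker L_0$ is invariant under the diagonal matrix $2^a$. If the kernel were nonzero, it would contain a vector $u\ne0$ supported on indices with a common value $a_i=s$. Then $a(Eu)<s$, contrary to the choice of $E$. □

Apply the lemma to $A_\mu^{-1}$ and to $X_\mu^{1/2}$. We obtain orthogonal matrices $\bar E$, $P_*$ and rational numbers $a_1\le\dots\le a_N$, $c_1\le\dots\le c_n$ such that

$$A_\mu^{-1}\bar E\mu^a\quad\text{and}\quad X_\mu^{1/2}P_*\mu^{-c}\quad\text{have nonsingular limits.}\tag{8}$$

All $a_i$ and $c_p$ are nonnegative, because $A_\mu$ and $X_\mu$ are bounded.

DEFINITION 2.5. In the Taylor series at $0$ of an $\mathbb R^N$-valued function, the term $u^\alpha e_i$ has *weight* $\langle a,\alpha\rangle+a_i$. It is *low* if its weight is less than one. For an $\mathcal S^n$-valued function, the term $u^\alpha$ in entry $(p,q)$ has weight $\langle a,\alpha\rangle-c_p-c_q$. It is low if its weight is negative. We write $g^{[s]}$ for the part of $g$ of weight $s$.

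A nonsingular $T\in\mathbb R^{N\times N}$ is *admissible* if $T_{ij}=0$ whenever $a_i>a_j$. A nonsingular $V\in\mathbb R^{n\times n}$ is admissible if $V_{pq}=0$ whenever $c_p<c_q$.

The admissible matrices of each kind form a group. The substitutions $g\mapsto T^Tg(T\,\cdot)$ and $Y\mapsto V^TY(T\,\cdot)V$ never lower weights.

THEOREM 2.6. *There is a matrix $E_*=\bar ET$, with $T$ admissible, such that*

$$f(u)=E_*^TF(x^*+E_*u)\quad\text{and}\quad Y(u)=P_*^TX(x^*+E_*u)P_*$$

*have the following properties.*

(i) *$Y$ has no low terms.*

(ii) *The low terms of $f$ sum to $Ju$, where $J$ is skew-symmetric and has at most one nonzero entry in each row.*

(iii) *Put $Y_0=Y^{[0]}$, $\mathcal D=\{Y_0\succ0\}$, and $\mathcal U=\ker J$. Then $u_\mu=\mu^{-a}E_*^{-1}(x_\mu-x^*)$ converges to a point $\bar u\in\mathcal D\cap\mathcal U$.*

(iv) *Put $H_\mu(u)=\mu^aE_*^TF_\mu(x^*+E_*\mu^au)$ and $J_\mu=\mu^{-1}\mu^aJ\mu^a$. Then $H_\mu(u)-J_\mu u$ converges smoothly on $\mathcal D$ to an analytic, strictly monotone function $H_0$, and $H_0(\bar u)\perp\mathcal U$. Near $\bar u$ we have $H_0=f^{[1]}+\nabla\Phi_0$, where*

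$$\Phi_0(u)=\tfrac12\|x^*+E_*\Pi u\|^2-\log\det Y_0(u),\qquad\Pi=\lim\mu^a.$$

PROOF. For now let $T$ be any admissible matrix. Since $\mu^{-a}T\mu^a$ has a nonsingular limit, (8) also holds for $E_*$.

By Lemma 2.3(iii), the $i$th coordinate of $E_*^{-1}(x_\mu-x_{\mu/2})$ is $O(\mu^{a_i})$. For $a_i>0$, summing over $\mu,\mu/2,\dots$ shows that the $i$th coordinate of $u_\mu$ is bounded. For $a_i=0$ it tends to zero. So $u_\mu\to\bar u$ with $\Pi\bar u=0$.

The new coordinates and those of Lemma 2.3 are related by the affine map $u\mapsto A_\mu^{-1}E_*\mu^a(u-u_\mu)$, which has an invertible limit. By (8), the function

$$Y_\mu(u)=\mu^{-c}Y(\mu^au)\mu^{-c}=\sum_s\mu^sY^{[s]}(u)$$

therefore converges, and its limit is positive definite at $\bar u$. This gives (i) and $\bar u\in\mathcal D$. Likewise, after subtraction of affine functions with skew-symmetric linear parts, $H_\mu$ converges smoothly on $\mathcal D$ to an analytic, strictly monotone function.

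For $u$ near $\bar u$ and small $\mu$, the Taylor series of $f$ converges at $\mu^au$, and

$$H_\mu(u)=\sum_s\mu^{s-1}f^{[s]}(u)+\nabla\Big(\tfrac12\|x^*+E_*\mu^au\|^2-\log\det Y_\mu(u)\Big).\tag{9}$$

The weights $s$ form a discrete set, and the last term converges smoothly to $\nabla\Phi_0$. Both $H_\mu''$ and the symmetric part of $H_\mu'$ converge. So the low part of $f$ has the form $Ju+b$ with $J$ skew-symmetric.

For $y=x^*+E_*\mu^au$ with $u$ near $\bar u$,

$$\mu^{-1}\langle F(y),y-x^*\rangle=\langle\mu^{-1}\mu^ab,u\rangle+O(1).$$

The left side is nonnegative by Minty's lemma, and it is at most $\vartheta$ at $u=u_\mu$. Hence $\langle\mu^{-1}\mu^ab,u-u_\mu\rangle\ge-C$ on a ball about $\bar u$, and $\mu^{-1}\mu^ab$ is bounded. Since $b$ is supported where $a_i<1$, we get $b=0$.

We now choose $T$. Start with the matrix $J$ belonging to $T=I$. Let $i$ be its first nonzero row and $j>i$ the first nonzero position in that row. Adding multiples of the $j$th basis vector to later ones clears the rest of row $i$. Adding multiples of the $i$th basis vector to later ones then clears the rest of row $j$. Repeating this on the remaining indices gives an upper triangular $T$ for which $T^TJT$ has at most one nonzero entry per row. Its low part is the new $J$. This proves (ii).

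By (9), $H_\mu(u)-J_\mu u$ converges near $\bar u$ to $f^{[1]}+\nabla\Phi_0$. It differs from the convergent family found above by affine functions with skew-symmetric linear parts, and these must then converge too. This gives the convergence and strict monotonicity on all of $\mathcal D$.

Finally, $H_\mu(u_\mu)=0$ gives $J_\mu u_\mu\to-H_0(\bar u)$. The nonzero entries of $J_\mu$ tend to infinity in absolute value, so $\bar u\in\mathcal U$. The subspace $\mathcal U$ is spanned by the $e_i$ that index zero rows of $J$, so $H_0(\bar u)\perp\mathcal U$. □

## 3. A regular system of equations.

We now express (i) and (ii) of Theorem 2.6 as equations for an unknown point and unknown bases. For an $N\times N$ matrix $B$ and $l=1,\dots,N$, let $B^{(l)}$ be the submatrix with rows $\{i:a_i+a_l<1\}$ and columns $\{j:a_j\le a_l\}$.

DEFINITION 3.1. Let $w=(x,E,P,Z_1,\dots,Z_N)$, where $E\in\mathbb R^{N\times N}$, $P\in\mathbb R^{n\times n}$, and $Z_l$ is a square matrix indexed by $\{j:a_j\le a_l\}$. Put $B=E^TF'(x)E$. For $d\ge1$, the components of $\Theta_d(w)$ are

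(a) the coefficients of the low terms of $E^TF(x+Eu)$ of degree at most $d$, other than those of degree one;

(b) the numbers $B_{ij}+B_{ji}$ with $a_i+a_j<1$;

(c) the coefficients of the low terms of $P^TX(x+Eu)P$;

(d) the entries of $B^{(l)}Z_l$ for $l=1,\dots,N$.

There are $O(N^3)$ unknowns. The equations (d) keep the ranks of the blocks $B^{(l)}$ from increasing.

EXAMPLE 3.2. Let $N=m=1$ and $F(x)=x^3$. Then $a_1=\frac14$, and the components (a) and (b) of $\Theta_2$ are $Ex^3$, $3E^3x$, and $6E^2x^2$. The second has a simple zero at $x=0$.

Let $\mathcal U_0$ be the span of those $e_i\in\mathcal U$ with $a_i=0$. For a small $\varepsilon>0$, let $\mathcal M$ be the set of all $w$ with

$$x=x^*+E_*\xi,\qquad E=E_*T,\qquad P=P_*V,\qquad B^{(l)}Z_l=0\quad\forall l,$$

where $\xi\in\mathcal U_0$, $\|\xi\|<\varepsilon$, and $T$, $V$ are admissible. Let $\mathcal M_0\subset\mathcal M$ consist of the points for which $x=x^*$, the matrices $E$ and $P$ are orthogonal, and each $Z_l$ is the orthogonal projector onto $\ker B^{(l)}$.

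LEMMA 3.3. *If $\varepsilon$ is small, then $\mathcal M$ is a submanifold on which every $\Theta_d$ vanishes, and $\mathcal M_0$ is nonempty and compact. The $x$-component of every point of $\mathcal M$ solves (1).*

PROOF. Translating variables with $a_i=0$ does not change weights, and $J\xi=0$. So at a point of $\mathcal M$ the matrix function in (c) has no low terms, and the low part of $E^TF(x+Eu)$ is that of $T^TJTu$. Hence $\Theta_d=0$ on $\mathcal M$.

Moreover, $B^{(l)}$ is obtained from $J^{(l)}$ by multiplying on both sides by nonsingular principal submatrices of $T^T$ and $T$. Its rank is therefore constant. So $\mathcal M$ is a vector bundle over an open subset of an affine space, and $\mathcal M_0$ is compact. The choice $E=\bar E$, $P=P_*$ gives a point of $\mathcal M_0$.

Fix a closed ball in $\mathcal D$ centered at $\bar u$. Since $J_\mu$ is skew-symmetric, $J_\mu\xi=0$, and $H_\mu(u_\mu)=0$, we have uniformly on this ball

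$$\langle H_\mu(u),u-u_\mu-\xi\rangle\to\langle H_0(u)-H_0(\bar u),u-\bar u-\xi\rangle.$$

If $\varepsilon$ is small, the limit is positive on the boundary sphere, and $u_\mu+\xi$ lies inside the ball for small $\mu$. By (2), the left side is then positive at all points of its domain outside the ball. Inside the ball it is bounded.

Thus $y_\mu=x_\mu+E_*\xi$ lies in $\mathcal K$, and $\langle F_\mu(y),y-y_\mu\rangle\ge-C$ for every $y\in\operatorname{int}\mathcal K$. Multiplying by $\mu$ and letting $\mu\downarrow0$ gives $\langle F(y),y-x^*-E_*\xi\rangle\ge0$. By continuity this holds on $\mathcal K$, and Minty's lemma applies. □

For an affine vector field $\eta(u)=\xi+Mu$ and an $\mathbb R^N$-valued function $g$, put

$$\mathcal L_\eta g=M^Tg+g'\eta.$$

If $(x,E,P)$ moves from $(x^*,E_*,P_*)$ with velocity $(E_*\xi,E_*M,P_*\Lambda)$, then $f$ and $Y$ change at the rates $\mathcal L_\eta f$ and $\Lambda^TY+Y\Lambda+Y'\eta$. The next lemma is the central step. It says that a velocity preserving the normal form to first order is tangent to $\mathcal M$.

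LEMMA 3.4. *Suppose that*

(A) *$\Lambda^TY+Y\Lambda+Y'\eta$ has no low terms;*

(B) *the low terms of $\mathcal L_\eta f$ sum to $\dot Ju$, with $\dot J$ skew-symmetric;*

(C) *$\dot J^{(l)}$ maps $\ker J^{(l)}$ into the range of $J^{(l)}$, for every $l$.*

*Then $\xi\in\mathcal U_0$, $M_{ij}=0$ whenever $a_i>a_j$, and $\Lambda_{pq}=0$ whenever $c_p<c_q$.*

PROOF. Assign to the entries $\xi_i$, $M_{ij}$, and $\Lambda_{pq}$ the *shifts* $-a_i$, $a_j-a_i$, and $c_p-c_q$. In the expressions in (A) and (B), an entry changes the weight of each term on which it acts by its shift.

Suppose that the least shift of a nonzero entry is $-\delta<0$. Let $\bar\eta(u)=\bar\xi+\bar Mu$ and $\bar\Lambda$ consist of the entries with that shift. The matrices $\bar M$ and $\bar\Lambda$ are nilpotent, and $\Pi\bar\eta=0$. We show in four steps that $\bar\xi$, $\bar M$, and $\bar\Lambda$ all vanish, which is a contradiction.

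*Step 1. The flow of $\bar\eta$ preserves $\mathcal D$ and $\Phi_0$.* The part of weight $-\delta$ in (A) gives

$$\bar\Lambda^TY_0+Y_0\bar\Lambda+Y_0'\bar\eta=0.\tag{10}$$

Let $\varphi_\tau$ be the flow of $\bar\eta$. It is affine, with linear part $e^{\tau\bar M}$. By (10),

$$e^{\tau\bar\Lambda^T}Y_0(\varphi_\tau u)\,e^{\tau\bar\Lambda}=Y_0(u).$$

Since $\det e^{\tau\bar\Lambda}=1$ and $\Pi\bar\eta=0$, the flow preserves $\mathcal D$ and $\Phi_0$. Hence $\mathcal L_{\bar\eta}\nabla\Phi_0=\nabla\langle\nabla\Phi_0,\bar\eta\rangle=0$.

*Step 2. The flow preserves $\mathcal U$.* We have $\mathcal L_\eta(Ju)=J\xi+(M^TJ+JM)u$. So (B) says that the low part of $\mathcal L_\eta(f-Ju)$ is $Su-J\xi$, where

$$S=\dot J-M^TJ-JM$$

is skew-symmetric. All weights in $f-Ju$ are at least one. Therefore $Su-J\xi$ has no terms of weight less than $1-\delta$, and its part of weight $1-\delta$ is

$$\Gamma:=\mathcal L_{\bar\eta}f^{[1]}.$$

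If $e_l\in\mathcal U$, then column $l$ of $J^{(l)}$ is zero. By (C), column $l$ of $\dot J^{(l)}$ then vanishes in every zero row of $J^{(l)}$. That is,

$$\dot J_{il}=0\quad\text{if }e_l\in\mathcal U,\ a_i+a_l<1,\text{ and }J_{ij}=0\text{ for all }j\text{ with }a_j\le a_l.\tag{11}$$

Let $e_j\notin\mathcal U$, and let $i$ be the index with $J_{ij}\ne0$. Then $a_i+a_j<1$.

If $a_j=\delta$, the constant term $(J\xi)_i=J_{ij}\xi_j$ has weight $a_i<1-\delta$. So $\xi_j=0$.

If $e_l\in\mathcal U$ and $a_l=a_j-\delta$, then $a_i+a_l<1-\delta$, so $S_{il}=0$. By (11), $S_{il}=-J_{ij}M_{jl}$. So $M_{jl}=0$.

Thus $\bar\xi\in\mathcal U$ and $\bar M\mathcal U\subset\mathcal U$.

*Step 3. The flow fixes $\bar u$.* If $e_i\in\mathcal U$, then $(J\xi)_i=0$. If also $e_l\in\mathcal U$ and $a_i+a_l<1$, then $S_{il}=0$ by (11). So $\Gamma$ is affine, its linear part is skew-symmetric, and $\Gamma(\mathcal U)\perp\mathcal U$.

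By Step 1, $\mathcal L_{\bar\eta}H_0=\Gamma$ near $\bar u$, and hence on $\mathcal D$. For $u\in\mathcal D$ and $v\in\mathbb R^N$ this gives

$$\frac d{d\tau}\langle H_0(\varphi_\tau u),e^{\tau\bar M}v\rangle=\langle\Gamma(\varphi_\tau u),e^{\tau\bar M}v\rangle.\tag{12}$$

For $u=\bar u$ and $v\in\mathcal U$, the right side is zero. Since $H_0(\bar u)\perp\mathcal U$, we get $H_0(\varphi_\tau\bar u)\perp\mathcal U$. Both $\bar u$ and $\varphi_\tau\bar u$ lie in $\mathcal U$, so strict monotonicity gives $\varphi_\tau\bar u=\bar u$.

*Step 4. The flow is trivial.* For $\bar u+v\in\mathcal D$ put

$$\chi(v)=\langle H_0(\bar u+v)-H_0(\bar u),v\rangle.$$

By strict monotonicity and (2), $\chi$ has bounded sublevel sets. Subtract (12) at $u=\bar u$ from (12) at $u=\bar u+v$. Since the linear part of $\Gamma$ is skew-symmetric, $\chi(e^{\tau\bar M}v)$ does not depend on $\tau$.

So for every small $v$, the polynomial $\tau\mapsto e^{\tau\bar M}v$ is bounded. Hence $\bar M=0$, and then $\bar\xi=\bar\eta(\bar u)=0$. By (10), $\bar\Lambda$ is skew-adjoint for the inner product defined by $Y_0(\bar u)\succ0$. It is also nilpotent, so $\bar\Lambda=0$. This is the desired contradiction.

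Thus no nonzero entry has a negative shift. It follows that $\mathcal L_\eta(f-Ju)$ has no low terms. So (B) gives $J\xi=0$, and $\xi\in\mathcal U_0$. □

THEOREM 3.5. *Under Assumption A there is an integer $d_0$ such that, for all $d\ge d_0$ and $\bar w\in\mathcal M_0$, the kernel of $\Theta_d'(\bar w)$ is the tangent space of $\mathcal M$ at $\bar w$. If $F$ is a polynomial, one can take $d_0=\max(1,\deg F)$.*

*Let $\Psi$ be a maximal collection of components of $\Theta_d$ whose gradients at $\bar w$ are linearly independent. Then the zero set of $\Psi$ coincides with $\mathcal M$ near $\bar w$. In particular, the $x$-component of every nearby zero solves (1).*

PROOF. Let $T$ and $V$ be admissible, and let $T_l$ be the principal submatrix of $T$ on $\{j:a_j\le a_l\}$. The linear map

$$w\mapsto(x,\ ET,\ PV,\ T_1^{-1}Z_1,\dots,T_N^{-1}Z_N)$$

preserves $\mathcal M$. It changes $\Theta_d$ by a nonsingular linear transformation, because admissible substitutions and their inverses preserve degrees and do not lower weights. So it suffices to consider points $(x^*,E_*,P_*,Z_1,\dots,Z_N)$ at which the range of each $Z_l$ is $\ker J^{(l)}$.

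At such a point, consider the triples $(\xi,M,\Lambda)$ that come from vectors in $\ker\Theta_d'$. They are the triples satisfying (A), (C), and the part of (B) of degree at most $d$. These subspaces do not depend on the $Z_l$, and they decrease with $d$. So they are constant from some $d_0$ on. For polynomial $F$, the conditions of degree greater than $\deg F$ are empty.

For $d\ge d_0$, Lemma 3.4 shows that the $(x,E,P)$-part of a kernel vector is tangent to the base of the bundle $\mathcal M$. The linearized equations (d) then say that the whole vector is tangent to $\mathcal M$. The reverse inclusion holds by Lemma 3.3.

Finally, the zero set of $\Psi$ near $\bar w$ is a manifold that contains $\mathcal M$ locally and has the same dimension. □

## 4. A quadratically convergent Newton method.

It remains to find the weights and a starting point from the data. The algorithm below rounds a set by rank-one updates, as in Khachiyan (1996). It identifies index sets with slowly vanishing tolerances, as in Facchinei, Fischer, and Kanzow (1998). Its Newton step is the least-norm step of Ben-Israel (1966).

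ALGORITHM 4.1. For $k=1,2,\dots$, put $\mu=2^{-k}$ and carry out the following stage.

*Step 1.* Find $x^0\in\operatorname{int}\mathcal K$ with $\|F_\mu(x^0)\|\le\mu^k$. Use Newton's method from any interior point, with an Armijo search on $\|F_\mu\|^2$.

*Step 2.* Put $\omega=\omega_{\mu,x^0}$ and $Q=I$. Let $v_1,\dots,v_N$ be mutually orthogonal eigenvectors of $Q$ with $v_i^TQv_i=1$. While $\omega(v_i)>2$ for some $i$, find by bisection a point $v\in[0,v_i]$ with $1\le\omega(v)\le2$, add $\nabla\omega(v)\nabla\omega(v)^T$ to $Q$, and recompute the $v_i$.

*Step 3.* Diagonalize $Q$ and $X(x^0)^{-1}$ by orthogonal matrices $E^0$ and $P^0$. Write their eigenvalues, in increasing order, as $\mu^{-2\hat a_i}$ and $\mu^{-2\hat c_p}$.

Form the index sets of §3 from $(\hat a,\hat c)$. In doing so, accept a strict inequality only if it holds with margin $k^{-1/2}$, and read $a_j\le a_l$ as the negation of $a_l<a_j$.

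Evaluate $B$ at $(x^0,E^0)$. Let $Z_l^0$ be the spectral projector of $(B^{(l)})^TB^{(l)}$ for the eigenvalues not exceeding $k^{-2}$. This defines $w^0$.

*Step 4.* Perform the following *run* for $d=1,\dots,k$ in turn. If $F$ is a polynomial, omit all $d>\max(1,\deg F)$.

Select components of $\Theta_d$ one at a time. Each time take the one whose gradient at $w^0$ is farthest from the span of the gradients already selected, as long as this distance exceeds $1/k$. Call the selection $\Psi$. With $^+$ denoting the Moore–Penrose inverse, iterate

$$w^{j+1}=w^j+\Delta^j,\qquad\Delta^j=-\Psi'(w^j)^+\Psi(w^j).$$

Abandon the run if $x^j$ leaves the domain of $F$ or one of the following tests fails:

$$\|\Delta^0\|\le\frac1{4k},\qquad\|\Delta^{j+1}\|\le k\|\Delta^j\|^2,\qquad\|R(x^j)\|\le k\|\Delta^j\|.\tag{13}$$

LEMMA 4.2. *Steps 1 and 2 are finite. For fixed $d$ and all large $k$, Step 3 produces the index sets of the true system $\Theta_d$, and $\operatorname{dist}(w^0,\mathcal M_0)=O(2^{-\gamma k})$ for some $\gamma>0$.*

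PROOF. Step 1 is finite because $\|F_\mu\|$ has compact sublevel sets and $F_\mu'$ is nonsingular.

In Step 2 put $g=\nabla\omega(v)$. By (6), $\langle g,v\rangle\ge\omega(v)\ge1$, while $v^TQv\le1$. So $g^TQ^{-1}g\ge1$, and each update at least doubles $\det Q$. On the other hand, $\nabla\omega$ is bounded on the compact set $\{\omega\le2\}$, so $\det Q$ grows at most polynomially in the number of updates. Hence Step 2 is finite.

Now let $k\to\infty$. Put $D=E_*\mu^a$ and write $x^0=x^*+Du^0$. Strong monotonicity gives $\|x^0-x_\mu\|\le\mu^k$, so $u^0\to\bar u$. We have

$$\omega(Du)=\langle H_\mu(u^0+u)-H_\mu(u^0-u),u\rangle,$$

and $J_\mu$ does not contribute to this expression. By Theorem 2.6(iv) and (6), the set $\{u:\omega(Du)\le2\}$ is bounded independently of $k$. On this set, (5) gives

$$Y_\mu(u^0\pm u)\succeq(1-2^{-1/2})\,Y_\mu(u^0).$$

So for large $k$ the points $u^0\pm u$ stay in a fixed compact subset of $\mathcal D$. Smooth convergence now gives

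$$\|D^{-1}v\|\le C\quad\text{and}\quad\|D^T\nabla\omega(v)\|\le C\qquad\text{whenever }\omega(v)\le2.$$

After $s$ updates, therefore, $D^TQD\preceq C(1+s)I$. Comparison with $\det Q\ge2^s$ gives $s=O(k)$. At termination $Q^{-1}=\sum v_iv_i^T$ with $\omega(v_i)\le2$, so $(D^TQD)^{-1}\preceq CI$. Since $D^{-1}\bar E\mu^a$ has a nonsingular limit, we obtain

$$C^{-1}\mu^{-2a}\preceq\bar E^TQ\bar E\preceq Ck\,\mu^{-2a}.\tag{14}$$

The minimax principle gives $\hat a_i=a_i+O(k^{-1}\log k)$. Testing (14) and the corresponding bounds for $Q^{-1}$ on the eigenvectors of $Q$ gives

$$|(\bar E^TE^0)_{ji}|\le Ck\,\mu^{|a_i-a_j|}.$$

So $\bar E^TE^0$ is exponentially close to an orthogonal matrix that is block diagonal with respect to equal weights. Such a matrix is admissible. Since $Y_\mu(u^0)\to Y_0(\bar u)\succ0$, the same argument applies to $X(x^0)^{-1}$, $P_*$, and $c$.

For fixed $d$, the index sets depend on finitely many linear inequalities in $(a,c)$. The margin $k^{-1/2}$ tends to zero and dominates $k^{-1}\log k$. So all of these inequalities are decided correctly for large $k$.

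By subanalyticity, $x^0$ is exponentially close to $x^*$. Hence each $B^{(l)}$ is exponentially close to its value at a point of $\mathcal M_0$. The nonzero singular values of $B^{(l)}$ are constant on $\mathcal M_0$, so $Z_l^0$ is exponentially close to the corresponding projector. □

By a *derivative value* we mean a vector $F^{(s)}(x)[v_1,\dots,v_s]$.

THEOREM 4.3. *Under Assumption A, Algorithm 4.1 reaches after finitely many steps a run that is never abandoned. In that run, $w^j$ converges to a point $w^\infty$ whose component $x^\infty$ solves (1), and*

$$\|w^{j+1}-w^\infty\|\le3k\,\|w^j-w^\infty\|^2,\qquad\|x^j-x^\infty\|\le2^{-2^j}.$$

*Each step of the run uses $O(N^4)$ derivative values of order at most $d+1$, one evaluation of $R$, and $O(N^9)$ arithmetic operations. The constants in these two counts are absolute. The stage $k$ and the order $d$ of the run depend on the problem.*

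PROOF. Suppose that every run is abandoned. Then the algorithm reaches every stage. Consider the run with $d=d_0$ at a large stage $k$, and let $\bar w\in\mathcal M_0$ be nearest to $w^0$. By Theorem 3.5, $\Theta_d'$ has rank $r=\operatorname{codim}\mathcal M$ on the compact set $\mathcal M_0$.

The $r$ largest singular values of $\Theta_d'(w^0)$ are bounded below independently of $k$. So, while fewer than $r$ gradients have been selected, some gradient lies at distance at least $1/C$ from their span. The first $r$ selected gradients thus form a matrix whose singular values are at least $1/C$, both at $w^0$ and at $\bar w$. At $\bar w$ they span all the other gradients. Hence at $w^0$ the remaining distances are $O(2^{-\gamma k})$, which is less than $1/k$. So exactly $r$ components are selected.

There are finitely many possible selections, and $\mathcal M_0$ is compact. So there is a ball about $\bar w$, with radius independent of $k$, on which $\Psi'$ is surjective, $(\Psi')^+$ and $\Psi''$ are uniformly bounded, and all zeros of $\Psi$ lie in $\mathcal M$. In this ball,

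$$\|\Delta^j\|\le C\|\Psi(w^j)\|,\qquad\|\Psi(w^{j+1})\|\le C\|\Delta^j\|^2.$$

Since $\Psi(w^0)=O(2^{-\gamma k})$, the iterates stay in the ball and converge to a point $w^\infty\in\mathcal M$. By Lemma 3.3, $R(x^\infty)=0$. Since $R$ is locally Lipschitz,

$$\|R(x^j)\|\le C\|w^j-w^\infty\|\le C\|\Delta^j\|.$$

None of these constants depends on $k$. So for large $k$ all tests (13) hold and the run is never abandoned, a contradiction.

Now consider any run that is never abandoned. By (13), $k\|\Delta^j\|\le4^{-2^j}$ and $\|\Delta^{j+1}\|\le\frac14\|\Delta^j\|$. So $w^j$ converges, and

$$\tfrac23\|\Delta^j\|\le\|w^j-w^\infty\|\le\tfrac43\|\Delta^j\|.$$

Both estimates follow. Since $R(x^j)\to0$ and $x^j-R(x^j)\in\mathcal K$, the limit $x^\infty$ lies in $\mathcal K$ and solves (1).

The selected gradients are linearly independent at $w^0$, so $\Psi$ has $O(N^3)$ components. At most $N+N^2$ of them are of type (a), because these depend only on $(x,E)$. Each component of type (a) and its gradient require $O(N^2)$ derivative values. The remaining components and their gradients require only $F'(x)$ and $F''(x)$. The linear algebra takes $O(N^9)$ operations. □

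COROLLARY 4.4. *Let $F$ be a polynomial of degree at most $\delta\ge1$ that satisfies Assumption A, and let $\sigma=N\binom{N+\delta}{\delta}$ be the number of its coefficients. Count a spectral decomposition as polynomially many exact operations. For $0<\epsilon<\frac14$, Algorithm 4.1 produces a point within distance $\epsilon$ of a solution in*

$$C_F+\sigma^{O(1)}\log\log(1/\epsilon)$$

*operations, where $C_F$ does not depend on $\epsilon$.*

PROOF. A derivative value is obtained by differentiating the table of coefficients at most $\delta+1$ times and evaluating the result. Apply Theorem 4.3. □

In Example 1.1, for instance, each final step costs polynomially many operations in $n$, although the residual vanishes to order $2^n-1$ along a curve.

COROLLARY 4.5. *Consider the problem of minimizing $\psi(z)$ subject to $Az=b$ and $G(z)\succeq0$, where $\psi$ is convex, $G$ is matrix concave, and both are real analytic on the whole space. If a KKT point exists, then Algorithm 4.1, applied to the KKT system, converges to a KKT point at the rate given in Theorem 4.3.*

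PROOF. The Lagrangian $L=\psi(z)+\langle y,Az-b\rangle-\langle X,G(z)\rangle$ is convex in $z$ for $X\succeq0$ and affine in $(y,X)$. So $F=(\nabla_zL,\ b-Az,\ G(z))$ is monotone on $\mathcal K$, and (1) is the KKT system. □

## 5. Final remarks.

For solvable analytic monotone problems, quadratic convergence does not require strict complementarity, nondegeneracy, a second-order condition, an error bound, or an isolated solution.

Analyticity cannot be weakened to infinite differentiability in Theorem 3.5. For $N=m=1$ and $F(x)=\operatorname{sign}(x)e^{-1/x^2}$, every component of $\Theta_d$ has zero gradient at $x=0$, whatever the weight.

Three questions are left open. The first is to bound the final stage $k$ in terms of a condition number. The second is to analyze the method in finite precision. The third is to decide whether polynomially many values of $F$ and $F'$ per step can replace the higher derivatives.
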